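# Minimax Precision Matrix Estimation with Confounding: The Role of the Node Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $p\times p$ precision matrix that is distorted, smoothly and nonlinearly, by an observed confounder. Geng, Kolar and Koyejo proved the entrywise rate $\sqrt{\log p}\,n^{-2/5}$ for graphs of degree $d\lesssim n^{2/5}/\sqrt{\log p}$. Under their regularity assumptions, we show that for all $d\le\sqrt{n/\log p}$ and $p\ge d^{2+\varepsilon}$, with $\log p\le n^{9/10}$, the minimax rate is
$$
\sqrt{\frac{\log p}{n}}+\min\Big\{d\Big(\frac{\sqrt{\log p}}{n}\Big)^{8/9},\ \Big(\frac{d\sqrt{\log p}}{n}\Big)^{4/5}\Big\}.
$$
It is attained in polynomial time by an estimator that knows neither $d$ nor any model constant. The rate improves on the earlier one by a power of $n$ throughout the earlier range, and it is parametric exactly when $d\lesssim n^{7/18}(\log p)^{1/18}$. When the degree is unrestricted and $p\ge n^{1+\varepsilon}$, the minimax rate is $(\log p/n)^{2/5}$, even if the target matrix is diagonal.

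## 1 INTRODUCTION

This paper asks how accurately a precision matrix can be recovered when an observed confounder perturbs it differently in every sample. The question comes from functional brain imaging. There, the zeros of the precision matrix describe connectivity between brain regions, while head motion and breathing alter the dependence among the recorded signals. Regressing out the confounder corrects the mean of the signals but leaves this distortion in place.

Geng, Kolar and Koyejo [4] modeled the conditional precision matrix as a target $\Omega^0$ plus a smooth nuisance term with mean zero. Their joint nonparametric estimator (JNE) has entrywise error $O(\sqrt{\log p}\,n^{-2/5})$, provided that $n\gtrsim d^{5/2}(\log p)^{5/4}$, where $d$ is the maximum node degree. They gave no lower bound, and we know of no faster rate for this model in later work.

The exponent $2/5$ is the one for estimating a whole twice differentiable curve, whereas $\Omega^0$ is only the average of such a curve. This suggests debiasing. However, the usual debiasing remainder is the squared error of a fitted column, of order $dn^{-4/5}$. It is parametric only for $d\lesssim n^{3/10}$, and it brings no gain at $d\approx n^{2/5}$. We show that the true cost of an edge is smaller. It is governed by how hard the edge is to *detect*, and detection is easier than estimation.

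Our contributions are as follows:

- We construct a polynomial-time estimator that adapts to the degree. Under the conditions of [4], its error is $O(\sqrt{\log p/n}+n^{-22/45})$.
- We determine the minimax rate up to constants for all degrees $d\le\sqrt{n/\log p}$, and also for unrestricted degree. For $n^{1+\varepsilon}\le p\le n^{O(1)}$, and ignoring logarithms, the complete picture is:

| degree | $d\le n^{7/18}$ | $n^{7/18}\le d\le n^{4/9}$ | $n^{4/9}\le d\le n^{1/2}$ | $d\ge n^{1/2}$ |
|---|---|---|---|---|
| minimax rate | $n^{-1/2}$ | $d\,n^{-8/9}$ | $(d/n)^{4/5}$ | $n^{-2/5}$ |

- We prove that the entries of the estimator are asymptotically normal below the first threshold.

Section 2 describes the model and Section 3 discusses related work. The estimator is defined in Section 4. Section 5 states the upper and lower bounds, and Section 6 concludes. The remaining proofs are in the Supplements.

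## 2 GRAPHICAL MODELING OF CONFOUNDERS

We observe independent copies $(z^i,g^i)$, $i\in[n]$, of a pair $(Z,G)\in\mathbb R^p\times[0,1]$, where $p\ge3$ and
$$
Z\mid G=g\ \sim\ N(\mu(g),\Sigma(g)),\qquad \Omega(g):=\Sigma(g)^{-1}=\Omega^0+R(g),\qquad \mathbb E R(G)=0 .
$$
Thus the target is $\Omega^0=\mathbb E\,\Omega(G)$. The functions $\mu$ and $R$ and the density of $G$ are unknown.

The *graph* of the model joins $j\ne k$ when $\Omega_{jk}(g)\neq0$ for some $g$, and $d$ bounds its maximum degree. This is the definition of Wang and Kolar [16], whose Theorem 3 has the same sample size condition as [4]. One could instead read $d$ in [4] as the degree of $\Omega^0$ alone. Theorems 2 and 3(c) below give the minimax rate under that reading too.

We write $|\cdot|_q$ for vector norms. For matrices, $|\cdot|_\infty$ is the largest absolute entry, $\|\cdot\|_{L_1}$ is the largest absolute column sum, and $\|\cdot\|$ is the spectral norm. The standard basis vectors are $e_j$. Throughout,
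$$
\ell=\log p,\qquad L=\log\max(p,n).
$$

## 3 RELATED MODELS

Work on time-varying and conditional graphical models [18, 16, 10] targets $\Omega(g)$ itself, at nonparametric rates. Geng et al. [5] obtain a root-$n$ rate in a different confounding model, in which $R(g)$ vanishes on a known region and an incoherence condition holds. We assume neither.

Without confounding, entries of a sparse precision matrix can be estimated by debiasing or regression [7, 12], and the optimal remainder is $d\log p/n$ [12]. Sun and Xia [14] average debiased estimators to estimate the weighted mean of $M$ precision matrices, with a remainder of order $dM\log p/n$. In our analysis, $K$ bins of confounder values play the role of the $M$ populations, and the corresponding term is $d(\sqrt{KL}+L)/n$.

The quantity $d(\sqrt{\log p}/n)^{8/9}$ is known as the squared detection boundary for $d$ twice differentiable signals among $p$ channels of Gaussian white noise [6, 8]. Our lower bound adapts the priors of that literature and the star-shaped alternatives of [12]. The upper bound must also handle an unknown, varying dependence among the coordinates. The $L_1$ constraint creates the further regime $(d\sqrt{\log p}/n)^{4/5}$.

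The estimator combines several established ideas. Products of independent estimates remove the bias of a square [1], and in regression this is the double cross-fitting of Newey and Robins [11]. Greedy selection with refitting converges geometrically [13], and several variables may be added at a time [17]. Maximizing over models gives adaptive estimators of quadratic functionals [9]. The point of our construction is to use products of independent estimates inside the selection rule, so that selection works down to the detection boundary.

## 4 GREEDY CROSS-FITTED ESTIMATION OF THE PRECISION MATRIX

It suffices to estimate $\theta(u)=u^\top\Omega^0u$ for the nonzero vectors $u=e_j\pm e_k$. We use the identity
$$
u^\top\Omega(g)u=\max_{v\in\mathbb R^p}\ \{2u^\top v-v^\top\Sigma(g)v\},
$$
whose maximizer is $w(g)=\Omega(g)u$.

For an integer $K$, cut $[0,1]$ into equal bins $I_1,\dots,I_K$, and put $\phi(g)=(1,Kg-b+1)^\top$ for $g\in I_b$. A vector $x\in\mathbb R^{2p}$ consists of $p$ blocks $x_l\in\mathbb R^2$. On a bin it represents the linear function $v_x(g)=(x_l^\top\phi(g))_{l\in[p]}$. Subscripts $l$ and $S\subseteq[p]$ on such vectors, and on $2p\times2p$ matrices, refer to blocks. Set
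$$
T=\lceil\log^2n\rceil,\qquad D=8\lceil\sqrt{n/L}\rceil,\qquad K_{\max}=\min\{n^{2/9},(n/L)^{1/4}\},
$$
and let $\mathcal K$ be the set of powers of two in $[1,K_{\max}]$.

Split the sample into a training half and an evaluation half. Split the training half again into a centering part and a fitting part. All splits are as even as possible.

**Step 1: centering.** On the centering part, regress each coordinate of $Z$ linearly on $G$ within each of $K_0=\lceil(n/L)^{1/5}\rceil$ bins. Call the fit $\hat\mu$, and put $X=Z-\hat\mu(G)$.

Steps 2 and 3 are run for each $u$ and each $K\in\mathcal K$.

**Step 2: selection.** Let $N$ be the smallest number of fitting observations in any of the $K$ bins. In order of index, assign to each round $t=0,\dots,T$ two new batches from every bin, each of size
$$
m_t=\big\lfloor N/\{4(T+1-t)^2\}\big\rfloor .
$$
This uses at most $N$ observations per bin. For a batch from bin $b$, let $\hat\Gamma_b$ and $\hat h_b$ be the batch averages of $VV^\top$ and $u\otimes\phi(G)$, where $V=X\otimes\phi(G)$.

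Start from $S_0=\operatorname{supp}(u)$. In round $t$, with $S=S_t$, compute from each batch
$$
\hat x_{b,S}=\hat\Gamma_{b,SS}^{-1}\hat h_{b,S},\qquad \hat x_{b,S^c}=0,\qquad \hat\nabla_b=\hat h_b-\hat\Gamma_b\hat x_b .
$$
Superscripts $(1)$ and $(2)$ distinguish the two batches. If $t<T$, give each $l\notin S_t$ the score
$$
\hat q_l=\frac1K\sum_{b=1}^K\big(\hat\nabla^{(1)}_{b,l}\big)^\top\hat\nabla^{(2)}_{b,l}. \tag{1}
$$
Form $S_{t+1}$ by adding the $D$ indices with the largest scores, or all remaining indices if fewer are left.

**Step 3: evaluation.** Let $\hat v^{(1)}$ and $\hat v^{(2)}$ be the piecewise linear functions represented by the two fits of round $T$. Let $\hat\theta_K(u)$ be the average over the evaluation half of
$$
F=u^\top\hat v^{(1)}(G)+u^\top\hat v^{(2)}(G)-\big(\hat v^{(1)}(G)^\top X\big)\big(\hat v^{(2)}(G)^\top X\big). \tag{2}
$$

**Step 4: aggregation.** Compute $\max_{K\in\mathcal K}\hat\theta_K(u)$. Repeat with the two halves exchanged, and let $\hat\theta(u)$ be the average of the two maxima, weighted by the sizes of the evaluation halves. With $\hat\theta(0)=0$, output
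$$
\hat\Omega^0_{jk}=\tfrac14\{\hat\theta(e_j+e_k)-\hat\theta(e_j-e_k)\}.
$$

If a batch is empty or a required inverse does not exist, output zero. The procedure consists of polynomially many sorts and linear solves.

## 5 MINIMAX ESTIMATION

### 5.1 ASSUMPTIONS

Fix a constant $A\ge2$.

**Assumption 1.** The density of $G$ on $[0,1]$ takes values in $[1/A,A]$.

**Assumption 2.** For every $g$, the eigenvalues of $\Sigma(g)$ lie in $[1/A,A]$, and $\|\Omega(g)\|_{L_1}\le A$.

**Assumption 3.** The entries of $\mu$ and $\Sigma$ are twice differentiable, with first and second derivatives bounded in absolute value by $A$.

For a confounder supported on $[0,1]$, these follow from the assumptions of [4] with a suitable $A$. We need no smoothness of the density and no condition on the size of the nonzero edges. For an integer $1\le d\le p-1$, let $\mathcal P(d)$ be the set of distributions from Section 2 that satisfy Assumptions 1–3 and have degree at most $d$.

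### 5.2 CONVERGENCE RATE OF $\hat\Omega^0$

Define
$$
\rho=\min\Big\{d\Big(\frac{\sqrt\ell}{n}\Big)^{8/9},\ \Big(\frac{d\sqrt\ell}{n}\Big)^{4/5}\Big\}.
$$
Let $Y=Z-\mu(G)$ and $\Psi=2\Omega(G)-\Omega(G)YY^\top\Omega(G)$, so that $\mathbb E\Psi=\Omega^0$. Write $\Psi^i$ for the value of $\Psi$ at observation $i$.

**Theorem 1.** For every $r>0$ there are $C$ and $n_0$, depending only on $A$ and $r$, such that the following holds. Let $n\ge n_0$, $\ell\le n^{9/10}$ and $d\le\sqrt{n/\ell}$. Under every distribution in $\mathcal P(d)$, with probability at least $1-p^{-r}$,
$$
|\hat\Omega^0-\Omega^0|_\infty\le C\big(\sqrt{\ell/n}+\rho\big). \tag{3}
$$
If also $\ell\le n^{1/5}$, then with probability at least $1-\max(p,n)^{-r}$,
$$
\Big|\hat\Omega^0-\frac1n\sum_{i=1}^n\Psi^i\Big|_\infty\le C\big(\rho+n^{-6/11}\big). \tag{4}
$$

The condition $n\gtrsim d^{5/2}\ell^{5/4}$ of [4] says that $d\sqrt\ell\lesssim n^{2/5}$. For large $n$ it implies the conditions for (3), and it gives $\rho\lesssim n^{2/5-8/9}=n^{-22/45}$. Hence (3) improves the bound of [4] by a factor of order at least $n^{4/45}$. For $d\lesssim n^{7/18}\ell^{1/18}$, the bound is $\sqrt{\log p/n}$, the rate of CLIME [3] on unconfounded data.

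The expansion (4) also gives a limit law. Suppose that $\ell\le n^{1/5}$ and $d=o(n^{7/18}\ell^{-4/9})$. Then the right side of (4) is $o(n^{-1/2})$. Each $\Psi_{jk}$ has bounded sub-exponential norm and variance
$$
\sigma_{jk}^2=\operatorname{Var}\Omega_{jk}(G)+\mathbb E\big[\Omega_{jj}(G)\Omega_{kk}(G)+\Omega_{jk}(G)^2\big]\ge A^{-2}.
$$
By Lyapunov's theorem, $\sqrt n(\hat\Omega^0_{jk}-\Omega^0_{jk})/\sigma_{jk}$ converges in distribution to $N(0,1)$.

For larger degrees it is enough to average local CLIME fits, as in a baseline of [4], with a bandwidth that accounts for $\log p$. The next bound is a routine consequence of the argument in [3]. We include it because it turns out to be optimal.

**Theorem 2.** For every $r>0$ there are constants $C,n_0$ and a polynomial-time estimator $\tilde\Omega^0$, depending only on $A$ and $r$, with the following property. If $n\ge n_0$ and $\ell\le n^{9/10}$, then under every distribution in $\mathcal P(p-1)$, with probability at least $1-p^{-r}$,
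$$
|\tilde\Omega^0-\Omega^0|_\infty\le C(\ell/n)^{2/5}.
$$

**Theorem 3.** For every $\varepsilon>0$ there are $c>0$, $n_0$ and $p_0$ such that the following holds for $n\ge n_0$, $p\ge p_0$ and $\ell\le n^{9/10}$. For every estimator, there is a distribution in $\mathcal P(d)$ with diagonal $\Omega^0$ under which, with probability at least $1/3$, the entrywise error is at least

- (a) $c(\sqrt{\ell/n}+\rho)$, if $d\le\sqrt{n/\ell}$ and $p\ge d^{2+\varepsilon}$;
- (b) $cn^{-2/5}$, if $d>\sqrt{n/\ell}$ and $p\ge n^{1+\varepsilon}$;
- (c) $c(\ell/n)^{2/5}$, if $d\ge n^{3/5}$ and $p\ge n^{1+\varepsilon}$.

Parts (a) and (c) match Theorems 1 and 2 up to constants. For $\sqrt{n/\ell}<d<n^{3/5}$, our upper and lower bounds differ by the factor $(\log p)^{2/5}$.

### 5.3 PROOF OF THEOREM 1

We state three lemmas, which are proved in the Supplements, and then combine them.

In the upper bound proofs, $n$ is large, and $c$, $C$ and the constants in $\lesssim$ depend only on $A$ and $r$. An event holds *with overwhelming probability* (w.o.p.) if, for any prescribed constant $C'$, it fails with probability at most $e^{-C'L}$ once the other constants and $n_0$ are chosen suitably. We only intersect a number of such events that is polynomial in $n$ and $p$. Put
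$$
\eta=(L/n)^{2/5},\qquad \tau=n^{-6/11}+\eta^2 .
$$

If $p\ge n^{1/4}$, then $L\le4\ell$. Otherwise $d<n^{1/4}$. In both cases $d\le2\sqrt{n/L}$. Let $S^*$ consist of $\operatorname{supp}(u)$ and its neighbors in the graph. Then $w(g)=\Omega(g)u$ is supported on $S^*$, and
$$
|S^*|\le4d\le D,\qquad |w(g)|_1\le2A .
$$

Assumption 3 controls only the entries of $\Sigma$. The first lemma transfers this smoothness to $w$. Its first bound is free of $d$, and this is the source of the second expression in $\rho$.

**Lemma 1.** We have $\int_0^1|w'(g)|_2^2\,dg\lesssim1$ and $\int_0^1|w''(g)|_2^2\,dg\lesssim d$.

**Lemma 2.** Let $W=f(G)+f_1(G)+\epsilon$, where $|f''|\le A$ and $|f_1|\lesssim\eta$. Suppose that, given $G$, the noise $\epsilon$ is centered and has sub-exponential norm at most $C$. Given at least $n/5$ independent copies of $(W,G)$, the linear least squares fit on each of $K_0$ bins satisfies $\sup_g|\hat f(g)-f(g)|\lesssim\eta$ w.o.p. In particular, $\sup_g|\hat\mu(g)-\mu(g)|_\infty\lesssim\eta$ w.o.p.

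The main lemma shows that, up to $\tau$, each $\hat\theta_K(u)$ can only fall short of an oracle average. This justifies the maximum in Step 4.

**Lemma 3.** Let $\bar\theta(u)$ be the average of $u^\top\Psi^iu$ over the evaluation half. W.o.p., for all $u$ and all $K\in\mathcal K$,
$$
-C(B_K+\tau)\le\hat\theta_K(u)-\bar\theta(u)\le C\tau,\qquad B_K:=\min\{dK^{-4},K^{-2}\}+\frac{d(\sqrt{KL}+L)}{n}.
$$

Maximizing over $K$, averaging over the two halves and polarizing, we obtain w.o.p.
$$
\Big|\hat\Omega^0-\frac1n\sum_i\Psi^i\Big|_\infty\lesssim\min_{K\in\mathcal K}B_K+\tau. \tag{5}
$$
Let $\rho_L$ be $\rho$ with $L$ in place of $\ell$. The two cases $p\ge n^{1/4}$ and $p<n^{1/4}$ show that $\rho_L\lesssim\rho+n^{-6/11}$. Define
$$
K_*=\min\Big\{\Big(\frac n{\sqrt L}\Big)^{2/9},\Big(\frac n{d\sqrt L}\Big)^{2/5}\Big\},\quad\text{so that}\quad \min\{dK_*^{-4},K_*^{-2}\}=\frac{d\sqrt{K_*L}}n=\rho_L. \tag{6}
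$$
Let $K$ be the largest element of $\mathcal K$ that does not exceed $K_*$.

Suppose first that $L\le n^{1/5}$. Then $n^{1/5}\lesssim K_*\le K_{\max}$, so $K>K_*/2$ and $L\lesssim K$. Hence $B_K\lesssim\rho_L$. Also $\tau\lesssim n^{-6/11}$, and (4) follows from (5).

Suppose next that $L>n^{1/5}$, so that $L=\ell$. Since $K_*\le n^{2/9}$, either $K>K_*/2$ or $K>(n/L)^{1/4}/2$. In the second case $K^{-2}\le4\sqrt{L/n}$. Moreover $dL/n\le2\sqrt{L/n}$. In both cases, therefore, $B_K+\tau\lesssim\rho+\sqrt{\ell/n}$.

Finally, Bernstein's inequality and a union bound give $|n^{-1}\sum_i\Psi^i-\Omega^0|_\infty\lesssim\sqrt{\ell/n}$ with probability at least $1-p^{-r}/2$. Together with (5), this proves (3). ∎

## 6 CONCLUSION

Smooth confounding does not affect the entrywise rate until the node degree reaches $n^{7/18}(\log p)^{1/18}$. The minimax rate then passes through two further regimes, and it reaches $n^{-2/5}$ only at degree $\sqrt{n/\log p}$. One polynomial-time estimator is optimal over this whole range.

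Two cases remain open: the logarithmic factor for $\sqrt{n/\log p}<d<n^{3/5}$, and the exact rate when $p$ is too small for Theorem 3 to apply. Our results are theoretical. The sample splitting was designed for the proofs, and we have not evaluated the estimator on data.

## References

[1] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] T. T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Am. Stat. Assoc.*, 106, 2011.

[4] S. Geng, M. Kolar, and O. Koyejo. Joint nonparametric precision matrix estimation with confounding. In *UAI*, 2019. arXiv:1810.07147.

[5] S. Geng, M. Yan, M. Kolar, and O. Koyejo. Partially linear additive Gaussian graphical models. In *ICML*, 2019.

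[6] Yu. Ingster and O. Lepski. Multichannel nonparametric signal detection. *Math. Methods Statist.*, 12, 2003.

[7] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.*, 9, 2015.

[8] S. Kotekal and C. Gao. Minimax signal detection in sparse additive models. arXiv:2304.09398, 2023.

[9] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

[10] J. Lu, M. Kolar, and H. Liu. Post-regularization inference for time-varying nonparanormal graphical models. *J. Mach. Learn. Res.*, 18, 2018.

[11] W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

[12] Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 43, 2015.

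[13] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20, 2010.

[14] Y. Sun and Y. Xia. Optimal integrative estimation for distributed precision matrices with heterogeneity adjustment. arXiv:2408.06263, 2024.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] J. Wang and M. Kolar. Inference for sparse conditional precision matrices. arXiv:1412.7638, 2014.

[17] J. Wang, S. Kwon, and B. Shim. Generalized orthogonal matching pursuit. *IEEE Trans. Signal Process.*, 60, 2012.

[18] S. Zhou, J. Lafferty, and L. Wasserman. Time varying undirected graphs. *Mach. Learn.*, 80, 2010.

## Supplements

We use three standard facts. The first two hold with probability at least $1-2e^{-U}$, for any $U>0$.

- **(B1)** If the $W_i$ are independent and centered, with sub-exponential norms at most $b_i$, then $|\sum_iW_i|\lesssim(U\sum_ib_i^2)^{1/2}+U\max_ib_i$ [15, Theorem 2.8.1].
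- **(B2)** If $\mathbb E|W|^j\le j!\,vb^{j-2}/2$ for all integers $j\ge2$, then the average of $m$ independent copies of $W$ is within $\sqrt{2vU/m}+bU/m$ of $\mathbb EW$ [2, Theorem 2.10].
- **(Nets)** The unit sphere of $\mathbb R^j$ has a $1/4$-net of at most $9^j$ points. The largest absolute value of a linear or quadratic form on the sphere is at most twice its largest absolute value on the net [15, Chapter 4].

### Proof for Lemma 1

Differentiating $\Sigma w=u$ gives
$$
\Sigma w'=-\Sigma'w,\qquad \Sigma w''=-2\Sigma'w'-\Sigma''w. \tag{7}
$$
Let $\vartheta(g)=u^\top w(g)$. Using $u=\Sigma w$ and (7),
$$
\vartheta'=-w^\top\Sigma'w,\qquad \vartheta''=2w'^\top\Sigma w'-w^\top\Sigma''w .
$$
Since $|w|_1\le2A$, both $|\vartheta'|$ and $|w^\top\Sigma''w|$ are at most $4A^3$. Integrating the second identity gives $2\int w'^\top\Sigma w'\le12A^3$. This proves the first bound.

Let $v$ be a unit vector supported on $S^*$, and put $f=v^\top\Sigma v$. Then $0\le f\le A$ and $|f''|\le A|v|_1^2\le4Ad$. For every $g$, one of the points $g\pm1/(2\sqrt d)$ lies in $[0,1]$, so Taylor's formula gives $|f'(g)|\le3A\sqrt d$. Therefore $\|\Sigma'_{S^*S^*}\|\le3A\sqrt d$. Also $|(\Sigma''w)_{S^*}|_2\le4A^2\sqrt d$.

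Both $w'$ and $w''$ are supported on $S^*$. Restricting the second identity in (7) to the rows in $S^*$ yields $|w''|_2\lesssim\sqrt d\,(1+|w'|_2)$. The second bound now follows from the first. ∎

### Proof for Lemma 2

Given $G\in I_b$, the second coordinate of $\phi(G)$ has a density on $[0,1]$ with values in $[A^{-2},A^2]$. Hence, for any number of bins,
$$
\mathbb E[\phi(G)\phi(G)^\top\mid G\in I_b]\succeq cI. \tag{8}
$$
We have $n/(K_0L)\to\infty$. By the Chernoff and Hoeffding inequalities, w.o.p. every bin contains at least $cn/K_0$ points, and its empirical second moment matrix of $\phi$ is at least $cI/2$.

Condition on such a design. On each bin, $f$ is within $AK_0^{-2}$ of a linear function, and least squares reproduces linear functions. So $f$ and $f_1$ contribute an error of order $K_0^{-2}+\eta\lesssim\eta$. By (B1), the noise contributes $O(\sqrt{LK_0/n})=O(\eta)$ w.o.p. ∎

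### Proof for Lemma 3

Fix $u$ and $K$. Condition on the centering part and put $\nu=\mu-\hat\mu$, so that $X=Y+\nu(G)$. By Lemma 2 we may assume that $\sup_g|\nu(g)|_\infty\lesssim\eta$. Condition also on the bin labels of the fitting part. By the Chernoff bound we may assume that $N\ge cn/K$. The batches are now independent, and a batch from bin $b$ is an i.i.d. sample from the law given $G\in I_b$. Write $\mathbb E_b$ for expectation under this law.

**(i) Orders of magnitude.** Let $s=(T+2)D\lesssim T\sqrt{n/L}$. Then $|S_t|+D\le s$ in every round. Recall that $L/n\le n^{-1/10}$ and $K\le K_{\max}$. Every batch size $m=m_t$ satisfies $m\gtrsim n/(KT^2)$. Consequently
$$
s\eta^2\lesssim T(L/n)^{3/10}\to0,\qquad \frac{K+sL}{m}\lesssim T^3\{n^{-5/9}+(L/n)^{1/4}\}\to0, \tag{9}
$$
$$
\frac{sL(s+L)}{m^2}\lesssim T^6K^2\{n^{-1}+(L/n)^{3/2}\}\le T^6(n^{-5/9}+L/n)\lesssim\tau. \tag{10}
$$
Put $\kappa^2=K(s+L)/n$. Then
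$$
\kappa^2L/n\lesssim Tn^{-7/9}(L/n)^{1/2}+(L/n)^{7/4}\lesssim\tau^2. \tag{11}
$$
The last step uses $\tau^2\ge(n^{-6/11})^{11/8}(\eta^2)^{5/8}=n^{-3/4}(L/n)^{1/2}$ and $\tau^2\ge(L/n)^{8/5}$.

**(ii) The population problem.** Let
$$
\Gamma_b=\mathbb E_b[VV^\top],\quad h_b=\mathbb E_b[u\otimes\phi(G)],\quad \theta_b=\mathbb E_b[u^\top\Omega(G)u],\quad Q_b(x)=2h_b^\top x-x^\top\Gamma_bx .
$$
Completing the square gives
$$
\theta_b-Q_b(x)=\mathbb E_b\big[(v_x-w)^\top\Sigma(v_x-w)+(v_x^\top\nu)^2\big]\ge0, \tag{12}
$$
where all functions are evaluated at $G$. By (8) and Assumption 2, $\Gamma_b\succeq cI$.

Call $y\in\mathbb R^{2p}$ *sparse* if it has at most $s$ nonzero blocks. For sparse $y$ and given $G$, the variable $y^\top V=v_y(G)^\top X$ is Gaussian. Its variance is $O(|y|_2^2)$ and its mean is $O(\sqrt s\,\eta|y|_2)$. By (9), its sub-Gaussian norm is $O(|y|_2)$. In particular,
$$
cI\preceq\Gamma_{b,JJ}\preceq CI\qquad\text{whenever }|J|\le s. \tag{13}
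$$

Let $x_b(S)$ maximize $Q_b$ among vectors supported on $S$. Then $|x_b(S)|_2\lesssim1$. Define the deficit
$$
\Delta(S)=\frac1K\sum_b\{\theta_b-Q_b(x_b(S))\}.
$$
It lies in $[0,C]$ and does not increase when $S$ grows.

Let $w^\circ$ be the piecewise linear interpolant of $w$ at the bin endpoints. It is supported on $S^*$ and satisfies $|w^\circ|_1\le2A$, so $|w^{\circ\top}\nu|\lesssim\eta$. Poincaré's inequality on each bin gives
$$
\int|w-w^\circ|_2^2\le\min\Big\{K^{-4}\int|w''|_2^2,\ K^{-2}\int|w'|_2^2\Big\}.
$$
By (12) and Lemma 1,
$$
\Delta(S^*)\lesssim\min\{dK^{-4},K^{-2}\}+\eta^2. \tag{14}
$$

**(iii) Expansion within one batch.** Fix a round $t\le T$ and condition on the earlier rounds, so that $S=S_t$ is fixed. Write $m=m_t$, $x_b=x_b(S)$ and $\nabla_b=h_b-\Gamma_bx_b$. Note that $\nabla_{b,S}=0$. For either batch, define
$$
\zeta_b=\hat h_b-\hat\Gamma_bx_b-\nabla_b .
$$
For sparse $y$, the variable $y^\top\zeta_b$ is an average of $m$ independent centered variables with sub-exponential norm $O(|y|_2)$. Apply (B1) on nets, with a union bound over at most $e^{CsL}$ points for the first bound below and $K9^{2s}$ points for the second. In view of (9), w.o.p. for all $b$,
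$$
\max_{|J|\le s}\|(\hat\Gamma_b-\Gamma_b)_{JJ}\|\lesssim\sqrt{sL/m},\qquad |\zeta_{b,S}|_2\lesssim\sqrt{(s+L)/m}. \tag{15}
$$
In particular $\hat\Gamma_{b,SS}\succeq cI/2$.

Put $\delta_b=\hat x_b-x_b$, so that $\hat\Gamma_{b,SS}\delta_{b,S}=\zeta_{b,S}$. Then $\delta_b=z_b+\alpha_b$, where $z_b$ and $\alpha_b$ are supported on $S$ and
$$
z_{b,S}=\Gamma_{b,SS}^{-1}\zeta_{b,S},\qquad \alpha_{b,S}=-\Gamma_{b,SS}^{-1}(\hat\Gamma_b-\Gamma_b)_{SS}\,\delta_{b,S}.
$$
Since $\hat\nabla_b=\nabla_b+\zeta_b-\hat\Gamma_b\delta_b$, we can write
$$
\hat\nabla_b=\nabla_b+\xi_b+\gamma_b,\qquad \xi_b=\zeta_b-\Gamma_bz_b,\qquad \gamma_b=-\Gamma_b\alpha_b-(\hat\Gamma_b-\Gamma_b)\delta_b .
$$
By (10), (13) and (15),
$$
|\delta_b|_2^2\lesssim\frac{s+L}{m},\qquad |\alpha_b|_2^2\lesssim\tau,\qquad \max_{|J|\le D}|\gamma_{b,J}|_2^2\lesssim\tau. \tag{16}
$$

For families indexed by bins, write $\langle y,y'\rangle_K=K^{-1}\sum_by_b^\top y_b'$, and let $\|\cdot\|_K$ be the associated norm. Let the $y_b$ be sparse and independent of the family $(\zeta_b)$, and let $1\le U\le m$. Apply (B1) to the $Km$ observations, using $\max_b|y_b|_2\le\sqrt K\|y\|_K$. With probability at least $1-2e^{-U}$,
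$$
|\langle y,\zeta\rangle_K|\lesssim\|y\|_K\sqrt{U/(Km)}. \tag{17}
$$

Fix $l\notin S$ and write $\xi_l=(\xi_{b,l})_b$, and similarly for the other families. For $y_b\in\mathbb R^2$ we have $y_b^\top\xi_{b,l}=\tilde y_b^\top\zeta_b$, where $\tilde y_b$ is supported on $S\cup\{l\}$ and $|\tilde y_b|_2\lesssim|y_b|_2$ by (13). So (17) also holds with $\xi_l$ in place of $\zeta$. Taking a net of the sphere in $\mathbb R^{2K}$ and $U=C(K+L)$, we get w.o.p.
$$
\|\xi_l\|_K^2\lesssim(K+L)/(Km). \tag{18}
$$

**(iv) Accuracy of the scores.** Let $q_l=\|\nabla_l\|_K^2$. The score (1) equals
$$
\hat q_l=\big\langle\nabla_l+\gamma_l^{(1)},\nabla_l+\gamma_l^{(2)}\big\rangle_K+\big\langle\hat\nabla_l^{(1)},\xi_l^{(2)}\big\rangle_K+\big\langle\xi_l^{(1)},\nabla_l+\gamma_l^{(2)}\big\rangle_K .
$$
In each of the last two inner products, the two arguments are independent. By (17) and (18), w.o.p. their absolute values sum to at most
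$$
C\Big(\sqrt{q_l}+\|\gamma_l^{(1)}\|_K+\|\gamma_l^{(2)}\|_K+\sqrt{\tfrac{K+L}{Km}}\Big)\sqrt{\tfrac L{Km}} .
$$
Expanding the first inner product and applying Young's inequality gives
$$
|\hat q_l-q_l|\le\tfrac12q_l+C\Big(\|\gamma_l^{(1)}\|_K^2+\|\gamma_l^{(2)}\|_K^2+\frac{\sqrt{KL}+L}{Km}\Big).
$$
Write $q(J)=\sum_{l\in J}q_l$, and define $\hat q(J)$ likewise. We sum over $l$ and use (16), together with $Km\gtrsim n/(T+1-t)^2$. Simultaneously for all $J\subseteq S^c$ with $|J|\le4d$,
$$
|\hat q(J)-q(J)|\le\tfrac12q(J)+CE_t,\qquad E_t:=\tau+(T+1-t)^2\,\frac{d(\sqrt{KL}+L)}n. \tag{19}
$$

**(v) Contraction of the deficit.** Let $J\subseteq S^c$ with $|J|\le D$, and put $S'=S\cup J$. Maximizing the quadratic $Q_b$ gives
$$
Q_b(x_b(S'))-Q_b(x_b(S))=\nabla_{b,S'}^\top\Gamma_{b,S'S'}^{-1}\nabla_{b,S'} .
$$
Since $\nabla_{b,S}=0$, (13) implies
$$
c\,q(J)\le\Delta(S)-\Delta(S\cup J)\le C\,q(J). \tag{20}
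$$

Let $t<T$ and $J^*=S^*\setminus S$. Let $J$ consist of the $|J^*|$ highest-scoring indices outside $S$, with ties broken as in Step 2. Then $J\subseteq S_{t+1}$ and $\hat q(J)\ge\hat q(J^*)$. By (19), $q(J)\ge q(J^*)/3-CE_t$. By the upper bound in (20), $q(J^*)\ge c\{\Delta(S)-\Delta(S^*)\}$. The lower bound in (20) now gives, for a constant $c_1\in(0,1)$,
$$
\Delta(S_{t+1})\le(1-c_1)\Delta(S_t)+C\{\Delta(S^*)+E_t\}.
$$
We iterate this inequality. The series $\sum_{j\ge0}(1-c_1)^j(j+2)^2$ converges, and $(1-c_1)^T\lesssim1/n$. With (14), we obtain w.o.p.
$$
\Delta(S_T)\lesssim B_K+\tau. \tag{21}
$$

**(vi) Bias of the final average.** Now take $t=T$. Then $Km\gtrsim n$, and (16) gives $|\delta_b|_2\lesssim\kappa$. Let $\pi_b=\Pr(G\in I_b)\le A/K$, and put
$$
\Delta_\pi=\sum_b\pi_b\{\theta_b-Q_b(x_b)\}\in[0,A\Delta(S_T)].
$$
Let $\mathbb E'$ denote expectation over a new observation, given the training half. Since $h_{b,S}=\Gamma_{b,SS}x_{b,S}$, the variable $F$ in (2) satisfies
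$$
\mathbb E'F=\theta(u)-\Delta_\pi-\sum_b\pi_b\,\delta_b^{(1)\top}\Gamma_b\delta_b^{(2)} .
$$
Moreover,
$$
\delta_b^{(1)\top}\Gamma_b\delta_b^{(2)}=\delta_b^{(1)\top}\zeta_b^{(2)}+\zeta_b^{(1)\top}\alpha_b^{(2)}+\alpha_b^{(1)\top}\Gamma_b\alpha_b^{(2)} .
$$
Apply (17) to the second batch with $y_b=K\pi_b\delta_b^{(1)}$, and to the first batch with $y_b=K\pi_b\alpha_b^{(2)}$. Using (11), (16) and $L/n\le\tau$, we get w.o.p.
$$
|\mathbb E'F-\theta(u)+\Delta_\pi|\lesssim(\kappa+\sqrt\tau)\sqrt{L/n}+\tau\lesssim\tau. \tag{22}
$$

**(vii) Fluctuation of the final average.** Put $W_0=w^\top Y$ and $F^*=u^\top\Psi u=2u^\top w-W_0^2$, so that $\mathbb E'F^*=\theta(u)$. For $j=1,2$, let
$$
W_j=\hat v^{(j)\top}X-W_0=(\hat v^{(j)}-w)^\top Y+\hat v^{(j)\top}\nu .
$$
Then
$$
F-F^*=u^\top(\hat v^{(1)}-w)+u^\top(\hat v^{(2)}-w)-W_0(W_1+W_2)-W_1W_2 .
$$

Let $\sigma^2(G)=\mathbb E'[W_1^2+W_2^2\mid G]$. The fitted coefficient vectors are sparse and have bounded Euclidean norm, so $\sigma(G)\le C$ by (9). Given $G$, the three variables $W_j$ are Gaussian, and $|\hat v^{(j)}-w|_2\lesssim\sigma(G)$. Hence $F-F^*$ has conditional sub-exponential norm $O(\sigma(G))$. It follows that
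$$
\mathbb E'|F-F^*|^j\le j!\,C^j\,\mathbb E'\sigma^2(G)\qquad(j\ge2).
$$
By (12) and the identity $Q_b(\hat x_b)=Q_b(x_b)-\delta_b^\top\Gamma_b\delta_b$, we have $\mathbb E'\sigma^2(G)\le2\Delta_\pi+C\kappa^2$.

By (B2) and (11), w.o.p. the average of $F-F^*$ over the evaluation half differs from its mean by at most
$$
C\sqrt{(\Delta_\pi+\kappa^2)L/n}+CL/n\le\Delta_\pi+C\tau .
$$
Together with (22), this gives
$$
-2\Delta_\pi-C\tau\le\hat\theta_K(u)-\bar\theta(u)\le C\tau .
$$
The lemma follows from (21) and a union bound over $u$ and $K$. ∎

### Proof for Theorem 2

If $p<n^{1/4}$, use Theorem 1 with $d=p-1$, noting that $\rho\le n^{-2/5}$.

Otherwise $L\le4\ell$. Split the sample into thirds, and compute $\hat\mu$ on the first. On the second, apply the smoother of Lemma 2 to each product $X_jX_k$, whose conditional mean is $\Sigma_{jk}+\nu_j\nu_k$. This gives $\sup_g|\hat\Sigma(g)-\Sigma(g)|_\infty\le C_1\eta$ w.o.p.

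For each confounder value $g$ in the last third and each $j$, let $\hat\omega_j(g)$ minimize $|\omega|_1$ subject to $|\hat\Sigma(g)\omega-e_j|_\infty\le AC_1\eta$. Set it to zero if this program is infeasible. On the event above, $\Omega(g)e_j$ is feasible, so $|\hat\omega_j(g)|_1\le A$ and
$$
|\hat\omega_j(g)-\Omega(g)e_j|_\infty\le A\,|\Sigma(g)\hat\omega_j(g)-e_j|_\infty\le2A^2C_1\eta .
$$
Let column $j$ of $\tilde\Omega^0$ be the average of these vectors. By Hoeffding's inequality, the corresponding average of $\Omega(g^i)$ is w.o.p. within $C\sqrt{L/n}\le C\eta$ of $\Omega^0$ in every entry. ∎

### Proof for Theorem 3

Throughout, $G$ is uniform and $\mu=0$. The null distribution has $\Sigma\equiv I$. Suppose that a prior on $\mathcal P(d)$ has $|\Omega^0-I|_\infty\ge2\delta$ almost surely. Suppose also that the induced mixture of $n$-sample laws has $\chi^2$ divergence at most $4/9$ from the null. Then their total variation distance is at most $1/3$, so the two error probabilities of any test sum to at least $2/3$. Apply this to the test that rejects when the estimate is at distance at least $\delta$ from $I$. The estimator must then err by at least $\delta$, with probability at least $1/3$, under the null or under some alternative.

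**The parametric term.** Take $\Sigma\equiv I+ae_je_j^\top$, with $j$ uniform on $[p]$ and $a=\frac12\sqrt{\ell/n}$. The separation is $a/(1+a)$, and
$$
\chi^2=p^{-1}\{(1-a^2)^{-n/2}-1\}\le p^{-3/4}.
$$
This gives the lower bound $c\sqrt{\ell/n}$.

**Star-shaped alternatives.** Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|,|\psi'|,|\psi''|\le1$. Put $c_\psi=\int\psi^2\le1$. Take integers $K\le2n^{2/9}$ and $k\le K^2$. Let $a=c_0K^{-2}$, where $c_0\le1/4$ will be chosen depending on $\varepsilon$.

Reserve $k$ disjoint groups of coordinates of $\mathbb R^{p-1}$. For each group $j$ and bin $b$, choose an index $\iota_{jb}$ in that group, by a rule specified below, and an independent uniform sign $\epsilon_{jb}$. For $g\in I_b$, set
$$
\beta(g)=a\,\psi(Kg-b+1)\sum_{j=1}^k\epsilon_{jb}\,e_{\iota_{jb}},
$$
$$
\Sigma=\begin{pmatrix}1&\beta^\top\\ \beta&I+\beta\beta^\top\end{pmatrix},\qquad \Omega=\begin{pmatrix}1+|\beta|_2^2&-\beta^\top\\ -\beta&I\end{pmatrix}.
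$$

Since $|\beta|_1\le c_0$, we have $\|\Omega-I\|\le\|\Omega-I\|_{L_1}\le5/16$. Each coordinate of $\beta$ and its first two derivatives are bounded by $c_0$. So Assumptions 1–3 hold with $A=2$. The graph is a star, and its degree is the number of distinct indices $\iota_{jb}$. Because $\int\psi=0$,
$$
\Omega^0=I+c_\psi c_0^2\,kK^{-4}\,e_1e_1^\top. \tag{23}
$$

The likelihood ratio of one observation with respect to the null is $\exp(Z_1\beta^\top Z_{-1}-Z_1^2|\beta|_2^2/2)$. Let $\tilde\beta$ be an independent draw from the prior, and put $y(g)=\beta(g)^\top\tilde\beta(g)$. Then $|y|\le ka^2\le1/16$. Integrating over $Z_{-1}$ and then over $Z_1$ gives
$$
1+\chi^2=\mathbb E\Big(\int_0^1(1-2y)^{-1/2}\Big)^n\le\mathbb E\exp\Big(n\int_0^1(y+3y^2)\Big).
$$

Let $\lambda=c_\psi na^2/K=c_\psi c_0^2nK^{-5}$, and let $\mathcal C=\{(j,b):\iota_{jb}=\tilde\iota_{jb}\}$ be the set of coincidences. Then
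$$
n\int y=\lambda\sum_{(j,b)\in\mathcal C}\epsilon_{jb}\tilde\epsilon_{jb},\qquad 3n\int y^2\le3ka^2\lambda|\mathcal C| .
$$
For large $n$ we have $3kK\le24n^{2/3}\le c_\psi n$, and hence $3ka^2\le\min(\lambda,1)$. Averaging over the signs yields
$$
1+\chi^2\le\mathbb E H^{|\mathcal C|},\qquad H=e^{\lambda\min(\lambda,1)}\cosh\lambda. \tag{24}
$$
We always have $H\le e^{2\lambda}$. If $\lambda\le1$, then $H\le e^{3\lambda^2/2}\le1+4\lambda^2$.

**Part (a).** If $\ell>n^{1/5}$, then $\rho\le n^{-2/5}\le\sqrt{\ell/n}$, and the parametric term suffices. So assume that $\ell\le n^{1/5}$. Define $K_*$ as in (6), with $\ell$ in place of $L$, and take
$$
K=\lceil K_*\rceil,\qquad k=\min(d,K^2),\qquad M=\lfloor d/k\rfloor\ge d/(2k).
$$
Then $K\ge n^{1/5}$, so $\lambda\le1$. Since $K_*\le K\le2K_*$, (6) gives
$$
\rho/16\le kK^{-4}\le d\sqrt{K\ell}/n. \tag{25}
$$

Let each group consist of $M$ disjoint pools of size $N_0=\lfloor(p-1)/(kM)\rfloor\ge p/(4d)$. Draw one candidate uniformly from each pool. Then, independently for each $j$ and $b$, let $\iota_{jb}$ be uniform among the $M$ candidates of group $j$. The degree is at most $kM\le d$.

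Let $J_j$ be the number of pools of group $j$ in which the two draws from the prior have the same candidate. Then $\sum_jJ_j$ is binomial with parameters $kM$ and $1/N_0$. Given the candidates, the coincidences are independent, and each one in group $j$ has probability $J_j/M^2$. Therefore (24) gives
$$
1+\chi^2\le\mathbb E\prod_{j=1}^k\Big(1+\frac{4\lambda^2J_j}{M^2}\Big)^K\le\mathbb E\exp\Big(\frac{4K\lambda^2}{M^2}\sum_jJ_j\Big)\le\exp\Big(\frac{4d^2}{p}\,e^{4K\lambda^2/M^2}\Big).
$$
By (25),
$$
4K\lambda^2/M^2\le16c_0^4\,n^2k^2K^{-9}/d^2\le16c_0^4\,\ell .
$$
Also $d^2/p\le p^{-\varepsilon/(2+\varepsilon)}$. Choose $c_0$ with $16c_0^4<\varepsilon/(2+\varepsilon)$. Then $\chi^2\le4/9$ for $p\ge p_0$. By (23) and (25), the separation is at least a constant multiple of $\rho$. Together with the parametric term, this proves (a).

**Part (b).** The classes $\mathcal P(d)$ increase with $d$. Apply (a) at degree $\lfloor\sqrt{n/\ell}\rfloor$, where $\sqrt{\ell/n}+\rho\gtrsim n^{-2/5}$. Indeed, the first term has at least this order if $\ell>n^{1/5}$, and both expressions in $\rho$ do otherwise.

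**Part (c).** Take $K=\lceil(n/\ell)^{1/5}\rceil$ and $k=K^2$. Let each group have size $N_0=\lfloor(p-1)/k\rfloor\ge p/(4k)$, and draw all the $\iota_{jb}$ independently and uniformly from their groups. The degree is at most $K^3\le8(n/\ell)^{3/5}\le d$ for $p\ge p_0$. Now $\lambda\le c_0^2\ell$, so (24) gives
$$
1+\chi^2\le(1+H/N_0)^{kK}\le\exp(4K^5H/p)\le\exp\big(128\,n\,p^{2c_0^2-1}\big).
$$
Since $n\le p^{1/(1+\varepsilon)}$, choosing $2c_0^2<\varepsilon/(1+\varepsilon)$ makes $\chi^2\le4/9$ for $p\ge p_0$. By (23), the separation is $c_\psi c_0^2K^{-2}\gtrsim(\ell/n)^{2/5}$. ∎
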